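\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\med}[1]{\langle #1 \rangle}
\newcommand{\Av}{\mathop{\rm Av}\nolimits}
\newcommand{\cE}{{\cal E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Broken Replica Symmetry Bounds for Non-Gaussian Couplings
and Fixed Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guerra's theorem bounds the pressure of the Gaussian Sherrington-Kirkpatrick
model by the Parisi value. We study how far this same value remains a bound
when the disorder is changed at fixed variance. In zero field, for i.i.d.\
symmetric infinitely divisible couplings, it is a bound at every size and
temperature, and can be lowered by an explicit multiple of a Lindeberg
functional. For general i.i.d.\ symmetric couplings we deduce that
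Lindeberg's condition is necessary, as well as sufficient, for the zero field
Parisi formula. At zero temperature and zero field the bound also survives
the passage to fixed connectivity: on the random $d$-regular graph, with $d$
even or sufficiently large, any i.i.d.\ symmetric couplings of variance $1/d$
give a limiting ground state energy per site of modulus at most
$P_*-1/(500d)$, where $P_*$ is the Parisi constant. For these degrees the
Dembo-Montanari-Sen asymptotic formula is a strict upper bound for the
maximum cut. We extend the infinitely divisible bound to even $p$-spin
models, and show by an example that it fails in a strong external field.
\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how much the bound of Guerra
\cite{G} depends on the Gaussian form of the disorder. That bound states that
the pressure of the Sherrington-Kirkpatrick model is at most the Parisi value
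$P(\beta)$, for every number $N$ of sites. By Talagrand's theorem \cite{T} it
is attained as $N\to\infty$. We ask whether other couplings with the same
variance can exceed $P(\beta)$, and if not, by how much they must fall short.

The known comparisons are mostly asymptotic. The pressure tends to $P(\beta)$
under Lindeberg's condition \cite{CH}, \cite{C}. It also does so in diluted
models, as the connectivity $d$ diverges \cite{GT}. At zero temperature,
Dembo, Montanari and Sen \cite{DMS} proved that the maximum cut per vertex of
a sparse Erd\H os-R\'enyi or random regular graph is
$d/4+P_*\sqrt{d/4}+o(\sqrt d)$. These arguments bound the modulus of the
error, and do not give its sign. Evidence on the sign comes from replica
expansions \cite{PTr} and simulations \cite{B}. Diluted models have their own
variational bounds \cite{FL}, \cite{PT}, \cite{FLT}, \cite{LO}, recently
shown to be exact for Poisson connectivity \cite{Pmp}, \cite{O}. These
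involve all multi-overlaps, and do not by themselves give a comparison with
$P(\beta)$.

The closest result with a definite sign is the concavity of the pressure in
the covariance of a Gaussian Hamiltonian with a transitive symmetry, see
\cite{BCHIM} and the earlier works discussed there. With Jensen's inequality,
it extends Guerra's zero field bound to scale mixtures of Gaussians. It does
not cover $\pm J$ couplings, which already for $N=2$ have a larger pressure
than Gaussian ones.

We prove lower bounds on the distance from the Parisi value for symmetric
couplings in zero field. On the complete graph the bound has the optimal
order at each fixed temperature, and gives the converse of the universality
theorem. On random regular graphs two corrections of order $1/d$ and of
opposite signs compete. We show that at zero temperature the negative one
prevails, for every even degree and every sufficiently large odd degree.

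The method is to insert the Gaussian trial states of Parisi into the
interpolation for diluted models. The site term is then controlled by a
negative definiteness property, which extends the concavity in the covariance,
for one spin, to non-Gaussian fields. In the bond term, a rotation of two
Gaussian fields exhibits the density of the effective coupling as an
autocorrelation, to which the sharp Nash inequality applies.

Sections 2 and 3 describe the models and the trial states. Section 4 contains
the results for the complete graph, the three lemmas on which the method
rests, and the counterexample in a field. Section 5 deals with the ground
state at fixed connectivity, and Section 6 with the $p$-spin model. Section 7
lists what remains open.

\section{The basic definitions}

For $\sigma\in\{-1,1\}^N$ let
\begin{equation}\label{H}
H_N(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-h\sum_i\sigma_i .
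\end{equation}
The $J_{ij}$ are i.i.d.\ and symmetric, with $EJ_{ij}^2=1/N$. Apart from
this, their law may depend on $N$ in any way. We take $h=0$, except in
Theorem \ref{field}. The pressure and the modulus of the ground state energy
per site are
$$
\alpha_N(\beta)=\frac1N E\log\sum_\sigma e^{-\beta H_N(\sigma)},\qquad
e_N=\frac1N E\max_\sigma\bigl(-H_N(\sigma)\bigr)\le\frac{\alpha_N(\beta)}\beta .
$$
We write $\alpha_N^G$ for the pressure with Gaussian couplings.

The couplings are infinitely divisible exactly when
\begin{equation}\label{ID}
E e^{ikJ_{12}}=\exp\Bigl(-\frac1N\int\frac{1-\cos kz}{z^2}\,\kappa(dz)\Bigr)
\end{equation}
for a symmetric probability measure $\kappa$, the integrand being $k^2/2$ at
$z=0$. The Gaussian case is $\kappa=\delta_0$. The Viana-Bray model, with
mean degree $d$ and couplings $\pm d^{-1/2}$, corresponds to $\kappa$ carried
by $\pm d^{-1/2}$. We measure the distance from the Gaussian case by
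$$
\ell(\kappa)=\int\frac{z^2}{1+z^2}\,\kappa(dz),\qquad
\ell_N=N\,E\frac{J_{12}^4}{1+J_{12}^2},
$$
for infinitely divisible and general couplings respectively. The condition
$\ell_N\to0$ is equivalent to Lindeberg's condition, that
$N E(J_{12}^2;|J_{12}|>\varepsilon)\to0$ for all $\varepsilon>0$.

\section{The Parisi {\it Ansatz} and its trial states}

For nondecreasing $x:[0,1]\to[0,1]$, let $f$ solve
$\partial_qf+\frac12(f''+x(q)f'^2)=0$ with $f(1,y)=\log\cosh\beta y$, and put
$$
\bar\alpha(\beta,h;x)=\log2+f(0,h)-\frac{\beta^2}2\int_0^1q\,x(q)\,dq .
$$
We omit $h$ when it is zero, and set $P(\beta)=\inf_x\bar\alpha(\beta;x)$ and
$P_*=\lim_{\beta\to\infty}P(\beta)/\beta$. Since $P=\lim_N\alpha_N^G$
\cite{T}, the function $P$ is convex, and
\begin{equation}\label{Pstar}
\beta P_*\le P(\beta)\le\beta P_*+\log2 .
\end{equation}
For $\beta\le1$ it equals $\log2+\beta^2/4$ \cite{ALR}. Hence its slopes at
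$\beta>0$ lie in $(0,P_*]$. The choice $x=0$ gives $P_*\le\sqrt{2/\pi}$.

By the $L^1$ continuity in $x$ \cite[Theorem 1]{G}, it is enough to consider
$x=m_a$ on $[q_{a-1},q_a)$, with $0=q_0<\dots<q_K=1$ and
$0<m_1<\dots<m_K<1$. Let $v_\gamma$, $\gamma\in\mathbb N^K$, be the weights
of the Ruelle cascade with these $m_a$. We denote by $\med{\cdot}$ the
average over leaves $\gamma^1,\gamma^2,\dots$ drawn independently from $v$,
and over $v$. Inside such averages $q$ stands for
$q_{\gamma^1\wedge\gamma^2}$, where $\wedge$ is the depth of the last common
ancestor.

A {\it hierarchical field} is an array whose entry at $\gamma$ is a fixed
function of the marks along the path from the root to $\gamma$. The marks sit
at the vertices, root included, and are i.i.d.\ and independent of $v$. The
law of such a field is invariant under tree automorphisms. Fix a trial
inverse temperature $b>0$, and let $y$ be the centered Gaussian hierarchical
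field with $Ey_\gamma y_{\gamma'}=b^2q_{\gamma\wedge\gamma'}$. We use two
standard facts, see \cite{BS} and \cite[Chapters 2 and 4]{Pbook}.

\smallskip
\noindent{\it Representation.} With
$A(t)=E\log\sum_\gamma v_\gamma\cosh(\sqrt t\,y_\gamma)$,
\begin{equation}\label{rep}
\bar\alpha(b\sqrt t;x)=\log2+A(t)-\frac{tb^2}4\bigl(1-\med{q^2}\bigr).
\end{equation}

\noindent{\it Reweighting.} Let $(X,Y)$ be a hierarchical field, with
$e^{X_\gamma}$ integrable given the root mark. Replace $v_\gamma$ by the
normalized $v_\gamma e^{X_\gamma}$, and reorder the tree according to the new
weights. Then the new weights and the relabelled $Y$ have the joint law of
$(v,\tilde Y)$, where $\tilde Y$ is a hierarchical field independent of $v$.

\smallskip
The relabelling affects neither the law nor the independence of any further
independent hierarchical field. So independent fields can be reweighted one
after another.

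Let $M$ be the field obtained from $\tanh y$ on reweighting by $\cosh y$. It
has the same law as $-M$. With $M'$ an independent copy, define
\begin{equation}\label{u}
r_n=E\,M_{\gamma^1}\cdots M_{\gamma^n},\qquad
\tanh u=\sum_\gamma v_\gamma M_\gamma M'_\gamma .
\end{equation}
Then $r_n$ is an automorphism invariant function of $n$ leaves, which
vanishes for odd $n$. The variable $u$ is symmetric, and
$E\tanh^nu=\med{r_n^2}$. Writing $\phi=\log\cosh$, we put
\begin{equation}\label{w}
w(s)=\frac{E\bigl(\phi(u+s)-\phi(u)\bigr)}{s^2}\ge0,\qquad
w(0)=\frac12E\phi''(u)=\frac12\bigl(1-\med{r_2^2}\bigr).
\end{equation}

\begin{definition}
A site field is a hierarchical field
$Y_\gamma(\sigma)=\sqrt t\,y_\gamma\sigma+B_\gamma(\sigma)$, $\sigma=\pm1$,
where $t\ge0$, and $B$ is independent of $y$, bounded by an integrable
function of the root mark, and invariant in law under $\sigma\to-\sigma$. If
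$\mu$ is its law, and $\Av$ denotes the uniform average, we set
$$
\Psi(\mu)=E\log\sum_\gamma v_\gamma\Av_\sigma e^{Y_\gamma(\sigma)} .
$$
\end{definition}

The product $\mu\mu'$ will denote the law of the independent sum, and $1$ the
law of the zero field. We extend the product and $\Psi$ by linearity to
finite real combinations of laws. Let $G_t$ be the law of
$\sqrt t\,y_\gamma\sigma$, so that $\Psi(G_t)=A(t)$. Let $a_s$ be the law of
$\log(1+\sigma M_\gamma\tanh s)$, a field bounded by $2|s|$. By reweighting,
$\Psi(a_sG_1)-A(1)=E\log(1+\tanh s\tanh u)$. Therefore
\begin{equation}\label{E}
\cE(s)\equiv A(1)-\Psi(a_sG_1)
=\sum_{n\ \rm even}\frac{\tanh^ns}{n}\med{r_n^2}=\phi(s)-s^2w(s).
\end{equation}

\section{The main results on the complete graph}

Throughout, $c_0=4\pi^2/81$.

\begin{theorem}\label{main}
Let $h=0$, and let the couplings be given by (\ref{ID}). For all $N$ and
$\beta>0$,
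$$
\alpha_N(\beta)\le P(\beta)-c(\beta)\,\ell(\kappa),\qquad
c(\beta)=\frac{c_0}2\,\beta P'(\beta)^3>0 .
$$
Consequently $e_N\le P_*-\frac12c_0P_*^3\,\ell(\kappa)$.
\end{theorem}

\begin{theorem}\label{feller}
Let $h=0$ and $\beta>0$. For arbitrary i.i.d.\ symmetric couplings of
variance $1/N$,
\begin{equation}\label{two}
c(\beta)\,\ell_N-\frac{\beta^4}{8N}\le P(\beta)-\alpha_N(\beta)
\le C(\beta)\,\ell_N+o(1),
\end{equation}
where $C(\beta)$ and the $o(1)$ do not depend on the law. Thus
$\alpha_N(\beta)\to P(\beta)$ if and only if Lindeberg's condition holds.
Moreover, there is $N_0(\beta)$, independent of the law, such that
$\alpha_N(\beta)\le P(\beta)$ for $N\ge N_0(\beta)$.
\end{theorem}

\begin{theorem}\label{field}
For every $\beta>0$ and every sufficiently large $h$, there are couplings of
the form (\ref{ID}), with $\kappa$ independent of $N$, such that
$\inf_{N\ge2}\alpha_N(\beta,h)>\inf_x\bar\alpha(\beta,h;x)$.
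\end{theorem}

We begin with three lemmas on the trial states. The first controls the site
term.

\begin{lemma}\label{square}
If $\Delta$ is a finite real combination of laws of site fields, with
coefficients adding up to zero, then $\Psi(\Delta^2)\le0$.
\end{lemma}

\begin{proof}
Write a site field with law $\mu$ as
$e^{Y_\gamma(\sigma)}=e^{X_\gamma}(1+\sigma T_\gamma)$. Let $\tilde T$ be the
field $T$ reweighted by $e^X$, and put
$r_n^\mu=E\tilde T_{\gamma^1}\cdots\tilde T_{\gamma^n}$. For two independent
fields, $\Av_\sigma e^{Y+Y'}=e^{X+X'}(1+TT')$. Two reweightings give
$$
\Psi(\mu\mu')=\Psi(\mu)+\Psi(\mu')+E\log(1+S),\qquad
S=\sum_\gamma v_\gamma\tilde T_\gamma\tilde T'_\gamma .
$$
The variable $S$ is symmetric, because $(X,T)$ and $(X,-T)$ have the same
law. Hence
$$
E\log(1+S)=\frac12E\log(1-S^2)
=-\sum_{n\ \rm even}\frac1n\med{r_n^\mu r_n^{\mu'}} .
$$
For $\Delta=\sum_j\lambda_j\mu_j$ with $\sum_j\lambda_j=0$, the terms
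$\Psi(\mu_j)$ cancel, and we are left with
$\Psi(\Delta^2)=-\sum_{n\ \rm even}n^{-1}
\med{(\sum_j\lambda_jr_n^{\mu_j})^2}$.
\end{proof}

The second lemma controls the bond term.

\begin{lemma}\label{nash}
For all real $s$ we have $w(s)+c_0s^2w(s)^3\le w(0)$.
\end{lemma}

\begin{proof}
Undo the two reweightings in (\ref{u}). With $y'$ an independent copy of $y$,
$\tanh u$ has the law of
$\sum v_\gamma\sinh y_\gamma\sinh y'_\gamma/
\sum v_\gamma\cosh y_\gamma\cosh y'_\gamma$. So $u$ has the law of
$$
\tfrac12(L_+-L_-),\qquad
L_\pm=\log\sum_\gamma v_\gamma\cosh(y_\gamma\pm y'_\gamma).
$$
The Gaussian fields $y+y'$ and $y-y'$ are independent and have the same law.
Thus $L_+$ and $L_-$ are i.i.d.\ given $v$.

Half the difference of two independent standard Gumbel variables $g_\pm$ has
density $\phi''/2$. Let $\rho$ be the conditional density of $(L_++g_+)/2$
given $v$. It follows that
$$
F(z)\equiv\tfrac12E\phi''(u+z)=E\int\rho(\xi)\rho(\xi+z)\,d\xi .
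$$
Let $\rho_s$ be the convolution of $\rho$ with the uniform density on an
interval of length $|s|$. By Taylor's formula and the symmetry of $u$,
\begin{equation}\label{wF}
w(s)=\int_{-1}^1(1-|z|)F(sz)\,dz .
\end{equation}
Hence $w(s)=E\|\rho_s\|_2^2$ and $w(0)=E\|\rho\|_2^2$.

We have $\sin^{-2}z\ge z^{-2}+1/3$. For $0<|z|<\pi$ this follows from the
Laurent series, whose coefficients are nonnegative, and for $|z|\ge\pi$ the
right side is below $1$. Taking $z=ks/2$ we get
$(1+k^2s^2/12)|\hat\rho_s(k)|^2\le|\hat\rho(k)|^2$, and so
$$
\|\rho_s\|_2^2+\frac{s^2}{12}\|\rho_s'\|_2^2\le\|\rho\|_2^2 .
$$
The sharp Nash inequality on the line \cite{CL} reads
$\|g'\|_2^2\,\|g\|_1^4\ge\frac{16\pi^2}{27}\|g\|_2^6$. Apply it to the
probability density $\rho_s$, take expectations, and use Jensen's inequality
for the cube.
\end{proof}

The third lemma relates $w(0)$ to the internal energy.

\begin{lemma}\label{energy}
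Let $U_x=\partial_b\bar\alpha(b;x)$. Then $b\,w(0)\le U_x$. The function $P$
is differentiable at $b$, and $U_x\to P'(b)$ along any sequence with
$\bar\alpha(b;x)\to P(b)$.
\end{lemma}

\begin{proof}
Gaussian integration by parts and reweighting give
$A'(1)=\frac{b^2}2(1-\med{qr_2})$. By (\ref{rep}),
$$
U_x=\frac b2\bigl(1-\med{r_2^2}+\med{(r_2-q)^2}\bigr).
$$
This proves the first claim, and shows that $U_x$ is bounded. Lemma
\ref{square} with $\Delta=G_{t/2}-G_{t'/2}$ shows that the continuous
function $A$ is concave. Therefore
$P(b\sqrt t)\le\bar\alpha(b;x)+(t-1)bU_x/2$. Any limit point $U$ of $U_x$
along a minimizing sequence then satisfies
$P(b\sqrt t)\le P(b)+(t-1)bU/2$ for all $t>0$. Hence
$P'(b+)\le U\le P'(b-)$, and the convexity of $P$ forces equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Both sides are continuous under weak convergence of $\kappa$, since the
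logarithm of the partition function is Lipschitz in the couplings, whose
variance is fixed. We may thus assume that $\kappa$ has compact support not
containing $0$. Put $\Lambda(dz)=z^{-2}\kappa(dz)$ and $\theta=\tanh\beta z$.
Take a trial state with $b=\beta$, and let
$$
c_n=\frac1n\int\theta^n\,d\Lambda\ge0\quad(n\ge1),\qquad
\cE=\int\cE(\beta z)\,\Lambda(dz)=\sum_{n\ge1}c_n\med{r_n^2}.
$$

The first step is the interpolation of \cite{FL}, \cite{PT}. To each ordered
pair $(i,j)$, diagonal included, attach a Poisson process of intensity
$t\Lambda/(2N)$. Each of its points contributes a factor
$1+\theta\sigma_i\sigma_j$. To each site attach a Poisson process of
intensity $(1-t)\Lambda$. Each of its points contributes a factor
$1+\theta\sigma_iM_\gamma$, with its own copy of $M$. Let
$$
\tilde\alpha(t)=\frac1NE\log\sum_\gamma v_\gamma\Av_\sigma
\prod(\mbox{all factors}),
$$
and let $\Omega_t$ be the associated replicated state on pairs
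$(\gamma,\sigma)$. Write $\Pi_t$ for the law of the site field made from a
Poisson process of intensity $t\Lambda$ of site factors. Reweighting site by
site gives $\tilde\alpha(0)=\Psi(\Pi_1)$. Since diagonal couplings add only a
centered constant to the Hamiltonian,
$$
\alpha_N(\beta)=\log2+\frac12\int\phi(\beta z)\,\Lambda(dz)+\tilde\alpha(1).
$$
Let $Q_n=N^{-1}\sum_i\sigma_i^1\cdots\sigma_i^n$. Differentiating the Poisson
averages and expanding the logarithms, we find
$$
\tilde\alpha'(t)=-\frac12\sum_{n\ge1}c_nE\Omega_t(Q_n^2-2Q_nr_n)
\le\frac12\sum_{n\ge1}c_nE\Omega_t(r_n^2)=\frac\cE2 .
$$
The last equality holds because the marginal of $\gamma$ is a reweighted
cascade.

The second step replaces $\Pi_1$ by a Gaussian field. Apply Lemma
\ref{square} to
$\Delta=\Pi_{t/2}G_{(1-t)/2}-\Pi_{t'/2}G_{(1-t')/2}$. It shows that the
continuous function $t\mapsto\Psi(\Pi_tG_{1-t})$ is concave on $[0,1]$. By
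(\ref{E}), its derivative at $0$ is $-\cE-A'(1)$. Hence
$$
\Psi(\Pi_1)\le A(1)-A'(1)-\cE .
$$
We combine the two steps, using (\ref{E}) and then (\ref{rep}):
\begin{align}
\alpha_N(\beta)&\le\log2+A(1)-A'(1)+\frac{\beta^2}2\int w(\beta z)\,\kappa(dz)
\label{bethe}\\
&=\bar\alpha(\beta;x)
-\frac\beta2\int\bigl(U_x-\beta w(\beta z)\bigr)\,\kappa(dz).\nonumber
\end{align}

By Lemmas \ref{nash} and \ref{energy}, $W=\beta w(\beta z)$ satisfies
$W+c_0z^2W^3\le U_x$. Since $W^3\ge U_x^3-3U_x^2(U_x-W)$, it follows that
$$
U_x-W\ge\frac{c_0U_x^3z^2}{1+3c_0U_x^2z^2}.
$$
Now let $x$ run through a minimizing sequence, and note that
$3c_0P'(\beta)^2\le6c_0/\pi<1$. This proves the bound on $\alpha_N$. The
bound on $e_N$ follows as $\beta\to\infty$, since $P'(\beta)\to P_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{feller}]
As a function of one coupling $J$, the logarithm of the partition function is
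a constant plus $\phi(\xi+\beta J)$, with $\xi$ independent of $J$. Let
$Dg=Eg(\cdot+\beta J)-g$, so that
$\|Dg\|_\infty\le\frac{\beta^2}{2N}\|g''\|_\infty$. Replace $J$ by the sum of
a Poisson number, of mean one, of its copies. The expectation changes by at
most
$$
\|(e^D-1-D)\phi\|_\infty\le\frac12\|D^2\phi\|_\infty\le\frac{\beta^4}{4N^2},
$$
because $\|\phi''''\|_\infty=2$. The new coupling satisfies (\ref{ID}), with
$\ell(\kappa)=\ell_N$. Replacing all couplings and using Theorem \ref{main},
we get the first inequality in (\ref{two}).

The second is the usual replacement argument \cite{CH}, \cite{C}. We have
$$
\bigl|\tfrac12\phi(\xi+s)+\tfrac12\phi(\xi-s)-\phi(\xi)
-\tfrac12s^2\phi''(\xi)\bigr|\le\min(s^2,s^4).
$$
Replacing the couplings one at a time by Gaussians therefore gives
\begin{equation}\label{lind}
|\alpha_N-\alpha_N^G|\le C(\beta)(\ell_N+1/N),
\end{equation}
and $\alpha_N^G\to P$.

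We turn to the last claim. For $\beta\le1$, Jensen's inequality over the
signs of the couplings gives $\alpha_N\le\log2+\beta^2/4=P$. For $\beta>1$,
Aronow and Lopatto \cite[Theorem 1.4]{AL} prove that
$P-\alpha_N^G\ge c_\beta N^{-11/12}$ for large $N$, with $c_\beta>0$. If
$c(\beta)\ell_N\ge\beta^4/(8N)$, we use (\ref{two}). Otherwise the right side
of (\ref{lind}) is $O(1/N)$, uniformly in the law, and this is eventually
smaller than $c_\beta N^{-11/12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{field}]
Let $\kappa$ be carried by $\pm2h$, and put $d=1/(4h^2)$. Each pair carries a
Poisson number, of mean $d/N$, of bonds $\pm2h$. The mean number of negative
bonds that meet no other bond is at least $(N-1)de^{-2d}/4$. Start from
$\sigma\equiv1$, where $-H_N$ has mean $Nh$, and reverse one end of each such
bond. Each reversal gains $4h-2h$. So for $N\ge2$
$$
\alpha_N(\beta,h)\ge\beta h+\frac\beta{16h}e^{-1/(2h^2)} .
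$$
On the other hand, with $g$ a unit Gaussian,
$$
\bar\alpha(\beta,h;0)=E\log2\cosh\beta(h+g)\le\beta h+e^{2\beta^2-2\beta h},
$$
which is smaller for large $h$.
\end{proof}

\section{The bound for the ground state energy at fixed connectivity}

Give each of $N$ sites $d$ half-edges, with $Nd$ even, and match them
uniformly at random. On the resulting graph let
$H_N=-\sum_{e=\{i,j\}}J_e\sigma_i\sigma_j$, with i.i.d.\ couplings whose law
does not depend on $N$. Put $e(d)=\limsup_Ne_N$.

\begin{theorem}\label{regular}
There is an absolute constant $d_0$ with the following property. Let $d\ge2$
be even, or let $d\ge d_0$. Suppose that $J_e$ is symmetric with variance
$1/d$, or that $J_e=-d^{-1/2}$. Then
$$
e(d)\le P_*-\frac1{500\,d}.
$$
In particular, for these $d$, the maximum cut of a uniformly random simple
$d$-regular graph is, with probability tending to one, at most
$$
N\Bigl(\frac d4+P_*\sqrt{\frac d4}-\frac1{1000\sqrt d}+o(1)\Bigr).
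$$
\end{theorem}

The proof compares two constants, and needs a rigorous lower bound on $P_*$.
We obtain one from the control representation of \cite{AC} and the martingale
duality of \cite{EMS}, with an explicit choice of martingale.

\begin{lemma}\label{bass}
We have $P_*\ge\Gamma(3/4)/(\sqrt\pi\,\Gamma(5/4))>0.76$. In particular,
$c_0P_*^2>0.28$.
\end{lemma}

\begin{proof}
Let $V$ be a Brownian motion. The martingale $E({\rm sign}\,V_1\,|\,V_s)$ has
second moment $q(s)=\frac2\pi\arcsin s$, and its covariance with $V_s$ is
$s\sqrt{2/\pi}$. Call it $T_{q(s)}$, and put
$B_{q(s)}=\int_0^s\sqrt{q'}\,dV$. In the time $q$, the process $B$ is a
Brownian motion, $|T_q|\le1$, $ET_q^2=q$, and
$$
ET_1B_1=\frac2\pi\int_0^1(1-s^2)^{-1/4}\,ds
=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots
$$
Let $X_q=B_q+\beta\int_0^qxT$. By It\^o's formula, $f(q,X_q)$ has drift
$x(\beta Tf'-f'^2/2)\le\beta^2xT^2/2$. Also
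$\log2+f(1,X_1)\ge\beta T_1X_1$. Thus
$$
\log2+f(0,0)\ge\beta ET_1X_1-\frac{\beta^2}2\int_0^1qx\,dq
=\beta ET_1B_1+\frac{\beta^2}2\int_0^1qx\,dq .
$$
Hence $\bar\alpha(\beta;x)\ge\beta ET_1B_1$ for all $x$ and $\beta$.
\end{proof}

From now on the trial inverse temperature $b$ may differ from $\beta$. Let
$a$ be the mixture $Ea_{\beta J_e}$, and let $\cE=E\cE(\beta J_e)$. For
$0\le\eta\le1/2$ put $a^{}_{(\eta)}=\eta+(1-\eta)a$. This corresponds to
replacing the whole array $M$ by zero with probability $\eta$, which
multiplies each $r_n$ by $1-\eta$. We shall need $\eta>0$ only for odd $d$.

The next lemma is the interpolation bound for prescribed degrees \cite{FLT},
\cite{LO}. We include the argument of \cite{S}, \cite{LO} in our notation.

\begin{lemma}\label{interp}
For the couplings in Theorem \ref{regular}, and every $d$,
$$
\limsup_N\alpha_N(\beta)\le\log2+\frac d2E\phi(\beta J_e)
+\Psi(a_{(\eta)}^d)+\frac d2(1-\eta)^2\cE .
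$$
\end{lemma}

\begin{proof}
Let $\theta=\tanh\beta J_e$ and $c_n=E(-\theta)^n/n$ for $n\ge1$. These
numbers are nonnegative and summable. Order the half-edges at random. Match
the first $2m$ in consecutive pairs, each with a factor
$1+\theta\sigma_i\sigma_j$. Give each of the last $k$ an independent site
field of law $a_{(\eta)}$. Let $\Phi(m,k)$ be
$E\log\sum_\gamma v_\gamma\Av_\sigma$ of the resulting weight. Its increments
in $m$ and $k$ are bounded. Moreover $\Phi(0,Nd)=N\Psi(a_{(\eta)}^d)$, and
$$
\Phi(Nd/2,0)=N\bigl(\alpha_N-\log2-\tfrac d2E\phi(\beta J_e)\bigr).
$$

Let $Q_n$ be the average of $\sigma_i^1\cdots\sigma_i^n$ over the
$L=Nd-2m-k$ unused half-edges, and let $\Omega$ be the replicated state. Then
\begin{align*}
\Phi(m+1,k)-\Phi(m,k)&=-\sum_{n\ge1}c_nE\Omega(Q_n^2)+O(1/L),\\
\Phi(m,k+1)-\Phi(m,k)&=-(1-\eta)\sum_{n\ge1}c_nE\Omega(Q_nr_n).
\end{align*}
Completing the square as in Section 4, we obtain
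$$
\tfrac12\Phi(m+1,k)+\tfrac12\Phi(m,k)
\le\Phi(m,k+1)+\tfrac12(1-\eta)^2\cE+O(1/L).
$$
Start from $m=0$ and $L=\lceil N^{2/3}\rceil$. At each step lower $k$ by one,
and raise $m$ by one with probability $1/2$. Then $L$ performs a simple
random walk. Stop when $k=0$, or when $L$ has moved by $N^{2/3}/2$. The
second event has probability $o(1)$, by Kolmogorov's inequality. Summing the
last inequality up to the stopping time gives
$\Phi(Nd/2,0)\le\Phi(0,Nd)+\frac12Nd(1-\eta)^2\cE+o(N)$.
\end{proof}

The site field $a_{(\eta)}^d$ is no longer a Poisson sum. The following lemma
replaces the concavity argument of Section 4.

\begin{lemma}\label{site}
For even $k\ge2$,
\begin{equation}\label{even}
\log2+\Psi(a_{(\eta)}^k)\le k\,\bar\alpha(b;x)
-(k-1)P\Bigl(b\sqrt{\tfrac k{k-1}}\Bigr)-k(1-\eta)\cE .
\end{equation}
For odd $d\ge3$,
\begin{equation}\label{odd}
\Psi(a_{(\eta)}^d)\le
\frac{\Psi(a_{(\eta)}^{d-1})+\Psi(a_{(\eta)}^{d+1})}2
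+\frac{2\beta}{\sqrt d}\Bigl(\frac2{d-1}+(1-2\eta)^{d-1}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu=a_{(\eta)}$. For even $k$, the binary form
$X^k-kXY^{k-1}+(k-1)Y^k$ is nonnegative. It is therefore a sum of squares of
real forms, and each of these vanishes at $X=Y=1$. Substitute $X=\mu$ and
$Y=G_{1/(k-1)}$. Lemma \ref{square} and (\ref{E}) give
$$
\Psi(\mu^k)\le k\bigl(A(1)-(1-\eta)\cE\bigr)-(k-1)A\bigl(\tfrac k{k-1}\bigr).
$$
Insert (\ref{rep}). The terms linear in $t$ cancel, and (\ref{even}) follows
from $\bar\alpha(\cdot\,;x)\ge P$.

For (\ref{odd}), put $\delta=2\beta/\sqrt d\ge2\beta E|J_e|$. Multiplying a
law by $a$ or by $\mu$ changes $\Psi$ by at most $\delta$. The sequence
$-\Psi((1-a)^2a^j)$, $j\ge0$, is thus bounded by $2\delta$. By Lemma
\ref{square} its Hankel matrices are positive semidefinite. By Hamburger's
theorem it is the moment sequence of a positive measure, which is carried by
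$[-1,1]$ because the moments are bounded. An affine change of variable now
gives a positive measure $\nu$ on $[-1+2\eta,1]$, of mass at most $2\delta$,
such that
$$
-\Psi\bigl((1-\mu)^2R(\mu)\bigr)=\int R\,d\nu
$$
for every polynomial $R$.

Write $d=2m+1$. Then
$$
\Psi(\mu^d)-\tfrac12\Psi(\mu^{d-1})-\tfrac12\Psi(\mu^{d+1})
=\tfrac12\int z^{2m}\,\nu(dz).
$$
The negative $z$ contribute at most $2\delta(1-2\eta)^{2m}$ to the integral.
The others contribute at most
$$
\frac1{m^2}\int(1+z+\dots+z^{m-1})^2\,\nu(dz)
=-\frac1{m^2}\Psi\bigl((1-\mu^m)^2\bigr)\le\frac{2\delta}m .
$$
This proves (\ref{odd}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{regular}]
Let $s=\beta J_e$ and $W=\beta\,E(s^2w(s))/Es^2$. By (\ref{E}),
$$
\frac d2\bigl(E\phi(s)-\cE\bigr)=\frac\beta2W .
$$
H\"older's inequality gives
$(Es^2w)^3\le E(s^4w^3)(E|s|)^2\le E(s^4w^3)\,Es^2$. Multiply the inequality
of Lemma \ref{nash} by $s^2$, take expectations, and use Lemma \ref{energy}.
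We get
$$
W+\frac{c_0}dW^3\le\frac\beta b\,U_x .
$$
Fix $\lambda>0$ and choose
$$
b=\frac{\beta}{\lambda+0.28\,\lambda^3/d}.
$$
Let $x$ run through a minimizing sequence for $P(b)$. Then
$U_x\to P'(b)\le P_*$, and Lemma \ref{bass} implies
$\limsup W\le\lambda P_*$. Furthermore, by (\ref{Pstar}),
$$
kP(b)-(k-1)P\Bigl(b\sqrt{\tfrac k{k-1}}\Bigr)\le k\log2+\frac{bP_*}2\,\tau_k,
$$
where
$$
\tau_k=2\bigl(k-\sqrt{k(k-1)}\bigr)=1+\frac{\epsilon_k}k,\qquad
\epsilon_k=\bigl(1+\sqrt{1-1/k}\bigr)^{-2}.
$$

Suppose that $d$ is even. Use Lemma \ref{interp} and (\ref{even}), with
$\eta=0$ and $k=d$. Pass to the limit in $x$, divide by $\beta$, and let
$\beta\to\infty$. The result is
\begin{equation}\label{final}
e(d)\le\frac{P_*}2\Bigl(\lambda+\frac{\tau_d}{\lambda+0.28\,\lambda^3/d}\Bigr).
\end{equation}
The sequence $\epsilon_d$ decreases to $1/4$, and $\epsilon_6<0.274$. For
$d\ge6$ we take $\lambda=1$, and obtain
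$$
P_*-e(d)\ge\frac{P_*}2\,\frac{0.28-\epsilon_d}{d+0.28}
\ge\frac{0.38\cdot0.006}{1.05\,d}>\frac1{500\,d}.
$$
For $d=4$ we take $\lambda=1.06$. The bracket in (\ref{final}) is then less
than $1.06+1.072/1.143<1.998$, so that $P_*-e(4)>0.0007$. For $d=2$ it is
enough to note that $e(2)\le E|J_e|\le2^{-1/2}$.

Suppose now that $d$ is odd and large, and take $\eta=(\log d)/(d-1)$. Use
Lemma \ref{interp}, then (\ref{odd}), then (\ref{even}) with $k=d\pm1$. The
total coefficient of $\cE$ is
$$
\tfrac d2(1-\eta)^2-d(1-\eta)=-\tfrac d2+\tfrac d2\eta^2,
$$
and $0\le\cE\le E\phi(s)\le\beta/\sqrt d$. So (\ref{final}) holds with an
additional term $O(d^{-3/2}\log^2d)$, and with $\tau_d$ replaced by
$(\tau_{d-1}+\tau_{d+1})/2=1+1/(4d)+O(d^{-2})$. The implied constants are
absolute. With $\lambda=1$,
$$
e(d)\le P_*-\frac{0.015\,P_*}d+O(d^{-3/2}\log^2d),
$$
which proves the claim for $d\ge d_0$.

Finally, for $J_e=-d^{-1/2}$, the cut defined by $\sigma$ has
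$Nd/4-\frac12\sqrt d\,H_N(\sigma)$ edges. Switching two edges changes the
maximum cut by at most two, so it is concentrated within $o(N)$ of its mean,
by Azuma's inequality. For fixed $d$ the graph is simple with probability
bounded away from zero, and is then uniform. This gives the last statement.
\end{proof}

\section{The bound in the $p$-spin model}

Let $p$ be even, $N\ge p$, and
$$
H_N(\sigma)=-\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\,
\sigma_{i_1}\cdots\sigma_{i_p}.
$$
The couplings are i.i.d.\ and satisfy (\ref{ID}), with $1/N$ replaced by
$p!/(2N^{p-1})$. The field $y$ now has covariance
$\frac12p\beta^2q_{\gamma\wedge\gamma'}^{p-1}$, and we define $A$, $M$, $r_n$
from it as before. The Parisi value of \cite[Section 6]{G} is
$$
P_p(\beta)=\inf_x\bar\alpha_p(x),\qquad
\bar\alpha_p(x)=\log2+A(1)-\frac{(p-1)\beta^2}4\bigl(1-\med{q^p}\bigr).
$$

\begin{theorem}\label{pspin}
For even $p$ and $\beta>0$ there is a bounded, continuous, even function
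$D_{p,\beta}$, vanishing at $0$ and strictly increasing on $[0,\infty)$, such
that in zero field, for all $N\ge p$ and all symmetric $\kappa$,
$$
\alpha_N(\beta)\le P_p(\beta)-\int D_{p,\beta}\,d\kappa .
$$
\end{theorem}

We now set $\tanh u=\sum_\gamma v_\gamma M^1_\gamma\cdots M^p_\gamma$, with
independent copies of $M$. We keep the definitions of $w$ and $F$ in terms of
$u$, so that (\ref{wF}) holds and $w(0)=\frac12(1-\med{r_2^p})$. The rotation
in Lemma \ref{nash} is special to $p=2$, and we use log-concavity in its
place. The log-concave truncation of the cascade is taken from \cite{BCHIM}.

\begin{lemma}\label{unimodal}
The even function $F(s)=\frac12E\phi''(u+s)$ is nonincreasing for $s\ge0$.
\end{lemma}

\begin{proof}
Consider states $i=(\gamma,\sigma)$, with $\sigma\in\{-1,1\}^p$, and put
$\chi(i)=\sigma_1\cdots\sigma_p$. Let $\pi_i(s)$ be the probabilities
proportional to $v_\gamma\exp(\sum_k\sigma_ky^k_\gamma+s\chi(i))$, where the
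$y^k$ are independent copies of $y$. Undoing the reweightings, we may realize
$\tanh(u+s)$ as the mean of $\chi$. Then
$$
F(s)=2\sum_{\chi(i)=1,\ \chi(j)=-1}E\,\pi_i(s)\pi_j(s).
$$

Up to normalization and labelling, $v_\gamma$ is a product, along the path to
$\gamma$, of points of independent Poisson processes with intensities
$m_az^{-1-m_a}dz$. Keep the $n$ largest points of each process, in uniformly
random order. It suffices to treat this finite tree, and then let
$n\to\infty$. The logarithms $\xi_1,\dots,\xi_n$ of the retained points have
density proportional to
$\exp(-m_a\sum_k\xi_k-\max_ke^{-m_a\xi_k})$, which is log-concave. Each
$\pi_i$ is jointly log-concave in these variables, the Gaussian marks, and
$s$. By Pr\'ekopa's theorem on marginals \cite{Pr},
$s\mapsto E\pi_i(s)\pi_j(s)$ is log-concave.

Let $i=(\gamma,\sigma)$ and $j=(\gamma',\sigma')$ have opposite values of
$\chi$. Combine a tree automorphism exchanging $\gamma$ and $\gamma'$ with
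the multiplication of the spins by $\sigma\sigma'$. This map preserves the
law of the disorder, exchanges $i$ and $j$, and reverses $\chi$. Hence
$E\pi_i(s)\pi_j(s)$ is even in $s$. An even log-concave function is
nonincreasing for $s\ge0$, and so is a sum of such functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pspin}]
We follow the proof of Theorem \ref{main}. Each ordered $p$-tuple receives
intensity $t\Lambda/(2N^{p-1})$. Each site receives intensity
$(1-t)p\Lambda/2$, with factors
$1+\theta\sigma_iM^1_\gamma\cdots M^{p-1}_\gamma$. Tuples with a repeated
index add an independent centered term to the Hamiltonian, which by Jensen's
inequality can only raise the pressure. Now
$$
\cE=\sum_{n\ge1}c_n\med{r_n^p}
=\int\bigl(\phi(\beta z)-\beta^2z^2w(\beta z)\bigr)\Lambda(dz).
$$
Since $Q^p-pQr^{p-1}+(p-1)r^p\ge0$, the first step gives
$\tilde\alpha'\le(p-1)\cE/2$. The proof of Lemma \ref{square} does not depend
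on the covariance of $y$, so the second step gives
$\tilde\alpha(0)\le A(1)-A'(1)-p\cE/2$. Thus the inequality in (\ref{bethe})
is unchanged.

Here $A'(1)=\frac14p\beta^2(1-\med{q^{p-1}r_2})$. The same convexity
inequality, with $(r_2,q)$ in place of $(Q,r)$, yields
$$
\alpha_N(\beta)\le\bar\alpha_p(x)
-\frac{\beta^2}2\int\bigl(w(0)-w(\beta z)\bigr)\,\kappa(dz).
$$
Given $v$, the variable $u$ is symmetric and Lipschitz in the Gaussian marks.
The Poincar\'e inequality gives $Eu^2\le p^2\beta^2/2$. We can therefore
choose a minimizing sequence $x$ along which $u$ converges in law. The
limiting $F$ is real analytic, positive and integrable, and by Lemma
\ref{unimodal} it is nonincreasing on $[0,\infty)$. So it is strictly
decreasing there. By (\ref{wF}), the limit of
$\frac12\beta^2(w(0)-w(\beta z))$ has all the properties required of
$D_{p,\beta}(z)$.
\end{proof}

\section{Conclusions and outlook}

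In zero field, Gaussian disorder asymptotically maximizes the pressure among
all i.i.d.\ symmetric couplings of given variance. At each fixed temperature,
Guerra's bound can be lowered by a multiple of the Lindeberg functional, and
asymptotically by no more than another multiple of it. The hypothesis on the
field cannot simply be dropped. At zero temperature the Parisi constant also
bounds the models of fixed connectivity, for even or large degree. There the
conclusion rests on the inequality $c_0P_*^2>1/4$ between the sharp Nash
constant and the Parisi constant.

We have not treated the odd degrees below $d_0$, fixed connectivity at
general temperature, or general couplings that are centered but not
symmetric. The results suggest the inequality
$$
E\max_\sigma\sum_{i<j}\varepsilon_{ij}a_{ij}\sigma_i\sigma_j
\le P_*\Bigl(2N\sum_{i<j}a_{ij}^2\Bigr)^{1/2}
$$
for all real $a_{ij}$ and independent fair signs $\varepsilon_{ij}$. Our
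interpolations use the randomness of the graph, and do not prove it.

\end{document}
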